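# The Straight-Through Estimator is Stochastic Rounding in Disguise

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training (QAT) is expected to find quantized weights whose rounding errors compensate for one another. We determine the joint distribution of the weights that it actually finds. We work in the noise-dominated regime where the gradient covariance is proportional to the Hessian, as it is for well-specified models. At a small learning rate, SGD with the straight-through estimator (STE), or with any other Lipschitz gradient estimator bounded above and away from zero, produces *independent stochastic roundings* of the full-precision minimizer. This happens even though the loss couples the weights. Our per-weight error bounds are independent of the number of weights and of quantization levels, and they hold for arbitrarily long runs. The resulting excess loss is on average twice that of rounding to nearest. In overparameterized least squares, training solves an explicit linear program and then rounds its solution stochastically. Finally, when the learning rate is matched to the grid spacing, the estimator does matter. For uncorrelated features, a sharp tanh estimator beats the STE under every learning rate schedule, by a factor that can be arbitrarily large.

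## 1 Introduction

**Why train with quantized weights?** Rounding each weight of a trained model separately ignores the interactions between weights. Post-training methods such as GPTQ [10] improve on this by making rounding errors cancel. QAT puts the quantizer inside the training loop, in the hope that the optimizer will find such cancellations itself.

**What does QAT compute?** A quantizer has no useful derivative, so backpropagation uses a substitute called a gradient estimator. The simplest is the STE [3]. Schoenbauer, Moro, Lew and Howard [22] argued that the choice is immaterial. After a change of variables, one step with a custom estimator matches one STE step up to second order in the learning rate, provided the two models have the same quantized weights. This leaves open which model training ends with, and whether some estimator ends with a better one. We answer both questions in the noise-dominated regime.

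**We prove the following:**

1. Near a nondegenerate minimizer, QAT at a small learning rate outputs independent stochastic roundings of that minimizer (Theorem 5.1). The result covers general estimators, correlated features, non-Gaussian noise, minibatches and momentum. It applies to smooth networks on fine grids (Corollary 5.2).
2. In least squares with a Hessian of rank $r$, all but $r$ weights freeze at the solution of a linear program, and the remaining $r$ are rounded stochastically (Theorem 5.3).
3. At larger learning rates and with uncorrelated features, each estimator implements its own explicit rounding rule. Some of these rules approach the best quantized model, which the STE cannot do in the long run (Theorem 5.4).

**Practical consequence:** In the regime of Theorem 5.1, longer training and smaller learning rates do not improve on a rounding that needs no training at all.

## 2 Background and Related Work

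**Quantizers and estimators.** We measure weights in units of the grid spacing $\Delta$. The *levels* are finitely many consecutive integers, and their convex hull is the *representable range*. The quantizer $Q$ maps each coordinate to its nearest level. It jumps at the half-integers between levels, called *boundary points*. A gradient estimator replaces $Q'$ by a function $h=\hat Q'$. The STE is $h\equiv1$. Tanh estimators, such as that of [12] and the one tested in [22], imitate $Q$ by smooth steps.

**One weight, or isotropic data.** Nagel et al. [20] observed that a single weight oscillates between two levels in a way that resembles stochastic rounding. Ichikawa, Kashiwamura and Sakata [14] derived a scalar stochastic differential equation for STE training with isotropic Gaussian inputs. They studied its fixed points under an additional Gaussian ansatz. In both settings the Hessian is diagonal, so there is no cancellation between weights to be found.

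**Bounds on the loss.** Li et al. [17] bounded the loss of averaged latent weights. Eamaz [8] bounded the average excess loss of the quantized weights by a sharp constant times $\Delta^2$ for one trained layer, and obtained related bounds for wide deep networks. Other work treats planted binary weights [15], re-entry into a low-loss basin [18], and loss decay in wide classifiers [9]. These results do not need our noise assumption. To our knowledge, no earlier result identifies the joint law of interacting quantized weights that keep oscillating.

**Ideas that we borrow.** The change of variables $M$ comes from [22]. The potential $V$ belongs to the dual-averaging view of the STE [1, 7] and is also used in [8]. Piecewise affine regularizers were connected to the STE in [16]. Linear programs are a known route to rounding [6, 21]. For unquantized SGD, noise proportional to the Hessian is known to give isotropic fluctuations [19]. Our product law also resembles those for reflected Brownian motion [13]. The main proof uses Gaussian smoothing in the spirit of Bonis [4], a time-averaged Fisher information bound as in [2], an auxiliary sequence for momentum [11], and Marton's sequential coupling [5].

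## 3 Stochastic Gradient Terminology for QAT

There are $d$ latent weights $w_t\in\mathbb R^d$, with quantized values $q_t=Q(w_t)$. A fresh sample gives a random gradient $G(q)$ at the grid point $q$. SGD with learning rate $\eta$, batch size $B$ and momentum $\beta\in[0,1)$ is

$$
m_t=\beta m_{t-1}+(1-\beta)\,h(w_t)\odot\frac1B\sum_{j=1}^B G_{t,j}(q_t),\qquad w_{t+1}=w_t-\eta m_t,\qquad m_{-1}=0. \tag{1}
$$

Here $h(w)=(h_i(w_i))_i$, so each weight may have its own estimator. *Plain SGD* means $B=1$ and $\beta=0$. We write $B'=B/(1-\beta)$.

We report the model at an independent geometric time $\tau\in\{0,1,\dots\}$ with mean $N$. Expectations at time $\tau$ are thus discounted time averages. The *horizon* is $\Gamma=\eta N$.

**Least squares.** Our running example has labels $y=\langle x,\theta\rangle+\sigma\xi$, where $\xi$ is independent of $x$ with mean zero and variance one. Then $G(q)=x(\langle x,q\rangle-y)$, and the Hessian is $H=\mathbb E\,xx^\top$. We call the problem *bounded* if $x$ and $\xi$ are bounded.

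## 4 Intuition

This section is heuristic and is not used in the proofs.

**The thermostats.** Picture a building in which every room has an on/off heater. Each heater switches often enough to reach its target on average. Heat passes through the walls, so neighbors ought to take turns. But cold drafts pass through the same walls, and they make neighbors switch on together. When heat and drafts spread in the same way, the two effects cancel.

**The cancellation.** With the STE and gradient covariance $\sigma^2H$, training resembles the diffusion

$$
dw=-H\,(Q(w)-\theta)\,dt+\sqrt{2TH}\;dW,\qquad T=\frac{\eta\sigma^2}{2B}.
$$

Now $Q(w)-\theta=\nabla V(w)$, where $V$ is a sum of functions of one weight each. So this is a Langevin diffusion for $V$ with preconditioner $H$. Its stationary density, proportional to $e^{-V/T}$, is a product and does not involve $H$. Under this density $Q(w)$ has mean $\theta$, and for small $T$ each weight uses only two levels. That is stochastic rounding.

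**The difficulty.** The drift is discontinuous, the weights gather at its discontinuities, and a single gradient is far from Gaussian. We therefore work with the discrete algorithm directly.

## 5 Main Results

### 5.1 Definitions and Notation

Let $\theta$ be the full-precision minimizer, lying in the interior of the representable range. Write $\theta_i=n_i+p_i$ with $n_i\in\mathbb Z$ and $p_i\in[0,1)$. The *stochastic rounding* $\mathrm{SR}(\theta)$ has independent coordinates, equal to $n_i+1$ with probability $p_i$ and to $n_i$ otherwise. Put

$$
\ell(q)=\tfrac12(q-\theta)^\top H(q-\theta),\qquad \ell_{\rm SR}=\mathbb E\,\ell(\mathrm{SR}(\theta))=\tfrac12\sum_iH_{ii}\,p_i(1-p_i).
$$

For least squares, $\ell$ is exactly the excess loss. We call $T=\eta\sigma^2/(2B)$ the *temperature*.

The following assumptions involve constants $K,R\ge1$ and $\varepsilon\in(0,1]$, and are imposed at every grid point $q$.

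- **(A1) Positive, Lipschitz estimator.** $1/K\le h_i\le K$, and $h_i$ is $L'$-Lipschitz with $L'\le K$.
- **(A2) Nearly quadratic loss.** $I/K\preceq H\preceq KI$, each $\theta_i$ lies at least $1/K$ inside the representable range, and
$$|\mathbb E\,G(q)-H(q-\theta)|\le\varepsilon\,(\sqrt d+|q-\theta|).$$
- **(A3) Noise proportional to the Hessian.**
$$\|\mathbb E\,G(q)G(q)^\top-\sigma^2H\|_{\rm op}\le\sigma^2\min\{K,\ \varepsilon(1+|q-\theta|/\sqrt d)\}.$$
- **(A4) Bounded, dominant noise.** $\mathbb E\,G_i(q)^4\le K\sigma^4$ and $|G(q)|\le R\sigma\sqrt d$, with $R^2\sqrt d\le\varepsilon\sigma$ and $B'\le\varepsilon^2\sigma^2$.

### 5.2 Theorem Statements

**Theorem 5.1.** *There are $c,C>0$, depending only on $K$, with the following property. Assume (A1)–(A4), $T\le K$, $\Gamma\ge2$, and $|w_0-\theta|\le\rho\sqrt d$ with $\rho\ge1$. Suppose that*

$$
\kappa:=(\varepsilon+L'TB')^{1/5}+\sqrt{\frac{\rho^2+\log\Gamma}{\Gamma}}\ \le\ c .
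$$

*(a) There is a coupling of $q_\tau$ and $\mathrm{SR}(\theta)$ such that*
$$
\frac1d\,\mathbb E\,\#\{i:\ q_{\tau,i}\ne \mathrm{SR}(\theta)_i\}\le C(\kappa+T).
$$

*(b) The loss satisfies*
$$
-C\kappa\ \le\ \frac{\mathbb E\,\ell(q_\tau)-\ell_{\rm SR}}{d}\ \le\ C(\kappa+T).
$$

The proof is in Appendix A. For the STE we have $L'=0$, so the lower bound in (b) does not require a small temperature.

For neural networks, local assumptions suffice. We state them in the original units. Let $g(v)$ be a single-sample gradient with mean $\nabla f(v)$. Call $v^\star$ a *$K$-regular minimizer* if:

- $\nabla f(v^\star)=0$, and $H:=\nabla^2f(v^\star)=\mathbb E\,g(v^\star)g(v^\star)^\top$ satisfies $I/K\preceq H\preceq KI$;
- on the ball $|v-v^\star|\le1/K$, both $\nabla^2f$ and $\mathbb E\,gg^\top$ are $K$-Lipschitz in operator norm, $|g|\le K\sqrt d$, and $\mathbb E\,g_i^4\le K$.

In grid units, $\theta=v^\star/\Delta$, $G(q)=g(\Delta q)/\Delta$, $\sigma=1/\Delta$ and $T=\eta/(2B\Delta^2)$.

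**Corollary 5.2.** *Fix $K$ and $\Gamma\ge2$. Consider a sequence of models, each trained from a $K$-regular minimizer with an estimator satisfying (A1). Suppose that the grid has Euclidean diameter at most $K$, and that each $v^\star_i$ lies at least $\Delta/K$ inside its range. If $\Delta^2(d+B')\to0$ and $T(1+L'B')\to0$, then there are couplings with*

$$
\limsup\ \frac1d\,\mathbb E\,\#\{i:q_{\tau,i}\ne\mathrm{SR}(\theta)_i\}\le C\sqrt{\frac{\log\Gamma}{\Gamma}},
$$

*where $C$ depends only on $K$.*

See Appendix B for the proof. When $H$ is singular, there are many minimizers, and training selects one. Let $\Phi_i$ be a continuous function on the representable range whose slope between levels $n$ and $n+1$ is $\int_{w_{0,i}}^{n+1/2}dw/h_i(w)$. It is convex and piecewise linear, so the following is a linear program:

$$
\text{minimize }\sum_i\Phi_i(v_i)\quad\text{over }v\text{ in the representable range with }Hv=H\theta. \tag{2}
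$$

For the STE, the objective is $\frac12\mathbb E|\mathrm{SR}(v)-w_0|^2$ up to an additive constant.

**Theorem 5.3.** *Consider plain SGD on bounded least squares with $\operatorname{rank}H=r\ge1$, under (A1). For almost every $(w_0,\theta)$, problem (2) has a unique solution $\theta^\star$. Its non-integer coordinates form a set $\mathcal I$ of size $r$, and $H_{\mathcal I\mathcal I}$ is invertible. Let $\eta\to0$ and then $\Gamma\to\infty$.*

*(a) With probability tending to one, $q_{\tau,i}=\theta_i^\star$ for all $i\notin\mathcal I$.*

*(b) Suppose that the $r$-weight problem with features $x_{\mathcal I}$ and minimizer $\theta^\star_{\mathcal I}$ satisfies (A2)–(A4) with $\varepsilon^{1/5}<c$. Then, in the limit, $q_\tau$ can be coupled with $\mathrm{SR}(\theta^\star)$ so that they differ in at most $C\varepsilon^{1/5}r$ coordinates in expectation. Their expected losses differ by at most $C\varepsilon^{1/5}r$. Here $c$ and $C$ are as in Theorem 5.1.*

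See Appendix C for the proof. Our last theorem keeps the temperature fixed. The *tanh estimator of sharpness $k$* is

$$h(w)=c_k\operatorname{sech}^2\!\big(k\operatorname{dist}(w,\mathbb Z+\tfrac12)\big),$$

where $c_k$ is chosen so that $\int_0^1dw/h=1$. This constant only rescales the learning rate.

**Theorem 5.4.** *Consider plain SGD on bounded least squares with diagonal $H\succ0$, under (A1). Suppose that $0<p_i<1$ for all $i$.*

*(a) Fix $T>0$ and let $\sigma,\Gamma\to\infty$, with $\eta=2T/\sigma^2$ and everything else fixed. Then the law of $w_{\tau,i}$ converges weakly to the density*

$$
\pi_i(w)\ \propto\ \frac1{h_i(w)^2}\exp\Big(-\frac1T\int_{n_i+1/2}^w\frac{Q(v)-\theta_i}{h_i(v)}\,dv\Big). \tag{3}
$$

*(b) For the tanh estimator, let $k\to\infty$ and then $T\to0$. Under $\pi_i$, the law of $Q(w)$ converges to the law on $\{n_i,n_i+1\}$ that rounds up with probability*

$$
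\frac{p_i^{\,j}}{p_i^{\,j}+(1-p_i)^j},\qquad j=2. \tag{4}
$$

*For every integer $j\ge2$, rule (4) is a limit of such laws for positive, Lipschitz, periodic estimators.*

*(c) For the STE, take any $\sigma$, any $w_0$, and any bounded deterministic schedule $\eta_t\ge0$ with $\sum_t\eta_t=\infty$. Then*
$$
\liminf_{n\to\infty}\frac{\sum_{t<n}\eta_t\,\mathbb E\,\ell(q_t)}{\sum_{t<n}\eta_t}\ge\ell_{\rm SR}.
$$

See Appendix D for the proof.

### 5.3 On the Assumptions and Scope of the Theorems

**The noise assumption is Fisher's identity.** For a negative log-likelihood with labels drawn from the model at $v^\star$, the gradient covariance at $v^\star$ equals the Hessian. This includes distillation from the full-precision model with sampled labels. In this setting, any fixed smooth classifier with bounded inputs and invertible Fisher matrix is $K$-regular for some $K$.

**The noise must dominate.** Condition (A4) says that the loss from rounding, of order $d$, is small compared with the noise variance $\sigma^2$. The ratio need not shrink as $d$ grows. Every $B'\le d$ is allowed. For a fixed bounded least-squares problem with $H\succ0$ and fixed $B'$, one can take $\varepsilon=O(1/\sigma)$. Appendix B verifies (A2)–(A4) uniformly in $d$ for least squares with clipped residuals.

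**What is not covered.** We do not treat Adam, quantized activations, estimators that vanish, or noise with a general covariance. Theorem 5.1 concerns a random time rather than a prescribed last step. We have not optimized the exponent $1/5$ or the constants, so the bounds should not be read as numerical guarantees for a particular network.

## 6 Worked Examples

All values below are exact limits. We report no experiments.

**Training does not cancel errors.** Take two weights with levels $\{0,1\}$, $\theta=(\frac12,\frac12)$, and unit-variance features with correlation $\varrho\in(0,1)$. The points $(0,1)$ and $(1,0)$ have loss $(1-\varrho)/4$. The other two have loss $(1+\varrho)/4$. In the limit of Theorem 5.1, training visits all four equally often. Its loss is $1/(1-\varrho)$ times the optimum.

**Training loses a factor of two.** Let the $p_i$ be independent and uniform. For every $H$, rounding to nearest has mean loss $\operatorname{tr}H/24$, whereas $\ell_{\rm SR}$ has mean $\operatorname{tr}H/12$.

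**The estimator changes the rounding rule.** For diagonal $H$, the loss is determined by the errors $\mathbb E(q_i-\theta_i)^2$:

| Method | Mean squared error | Average over uniform $p$ |
|---|---|---|
| Any fixed estimator, $T\to0$ | $p(1-p)$ | $1/6\approx0.167$ |
| Sharp tanh, rule (4) with $j=2$ | $\dfrac{2p^2(1-p)^2}{p^2+(1-p)^2}$ | $\pi/4-2/3\approx0.119$ |
| Rule (4) as $j\to\infty$, the optimum | $\min(p,1-p)^2$ | $1/12\approx0.083$ |

The tanh rule beats the STE for every $p\ne\frac12$ in $(0,1)$, and is always within a factor of two of the optimum. As $p\to0$, its advantage over the STE grows like $1/(2p)$.

## 7 Implications

**For practitioners.** Under our assumptions, STE training does not coordinate the weights that oscillate. Theorem 5.3 shows where its benefit can come from instead. Flat directions let it choose a minimizer that is already on the grid in $d-r$ coordinates, so that only $r$ weights pay for rounding.

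**For researchers.** The conclusion of [22] holds for the trained model when the estimator is fixed and the temperature tends to zero. A small learning rate alone does not ensure this. In the original units, Theorem 5.4 has $\eta=2T\Delta^2\to0$, and yet the estimators differ. The second-order term in the change of variables is then as large as the mean gradient step.

**Can custom estimators help?** Yes. In Theorem 5.4, an estimator that imitates the quantizer pushes the weights toward their nearest levels. No initialization or schedule covered by part (c) reproduces this gain with the STE in the long run.

## A Proof of Theorem 5.1

We smooth the law of the latent weights and show that its score is close to that of $e^{-V/T}$. This makes each quantized weight nearly unbiased *given the preceding weights*, which yields the coupling.

Constants $C$, and those implicit in $O(\cdot)$, depend only on $K$. For a random vector $X$, write $\|X\|=(\mathbb E|X|^2/d)^{1/2}$. Put $\delta=\varepsilon+L'TB'$. We take $c\le1$, so $\delta\le1$. By (A4), $\sqrt d\le\varepsilon\sigma$.

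### A.1 Reduction to one sample at a time

Define

$$
M_i(w)=\int_{n_i+1/2}^w\frac{dv}{h_i(v)},\qquad e_i(y)=Q(M_i^{-1}(y))-\theta_i,\qquad V(y)=\sum_i\int_0^{y_i}e_i(v)\,dv .
$$

We apply $M$ and $e$ coordinatewise. The function $e_i$ is a nondecreasing step function with unit jumps. We call its jump points *thresholds*. One threshold is $0$, and consecutive thresholds are between $1/K$ and $K$ apart. By the margin in (A2), $|e_i(y)|\ge1/K$ for $|y|>K$. Hence

$$
(|y|-K)_+/K\ \le\ \int_0^ye_i(v)\,dv\ \le\ |y|+Ky^2. \tag{5}
$$

Number the sample gradients $G^0,G^1,\dots$, so that $G^k$ is used at step $t(k)=\lfloor k/B\rfloor$. Let $\gamma=\eta/B$, so that $\gamma\sigma^2=2T$. Put

$$z_k=w_0-\gamma\sum_{j<k}h(w_{t(j)})\odot G^j .$$

Unrolling (1), with the convention $0^0=1$, gives

$$
z_k-w_{t(k)}=-\gamma\sum_{j<k}\beta^{\,t(k)-t(j)}\,h(w_{t(j)})\odot G^j. \tag{6}
$$

The array $(\beta^{t(k)-t(j)})_{j<k}$ has entries in $[0,1]$, and its row and column sums are at most $B'$.

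Let $J$ be independent of the samples, with $\mathbb P(J=k)=(1-\omega)\omega^k$ and $\omega^B=N/(N+1)$. We may take $\tau=t(J)$. Then $\gamma\,\mathbb EJ\ge\Gamma$. Let $\mathcal F$ be generated by $J$ and the samples before $J$. Define

$$
u=M(z_J),\qquad\tilde u=M(w_\tau),\qquad D=M(z_{J+1})-u,
$$
$$
\mathcal R=1+|q_\tau-\theta|/\sqrt d,\qquad\mathcal E=1+\|q_\tau-\theta\| .
$$

Then $e(\tilde u)=q_\tau-\theta$ and $\mathbb E\mathcal R^2\le\mathcal E^2$. The number $\mathcal E$ is finite because the grid is finite.

**Lemma A.1.**

1. $|D|^2\le CT^2\varepsilon\sqrt d/\sigma$.
2. $\big|\mathbb E[D\mid\mathcal F]+\gamma He(\tilde u)\big|\le C\gamma\delta\mathcal R\sqrt d$.
3. $\big\|\mathbb E[DD^\top\mid\mathcal F]-2\gamma TH\big\|_{\rm op}\le C\gamma T\min\{1,\delta\mathcal R\}$.
4. $\|u-\tilde u\|\le CT\varepsilon\mathcal E$.

*Proof.* We have $|D|\le K^2\gamma|G^J|\le2K^2TR\sqrt d/\sigma$. Squaring and using (A4) gives part 1.

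Since $M_i'$ is $K^2L'$-Lipschitz, Taylor's theorem gives

$$
D=-\gamma\Lambda G^J+W,\qquad\Lambda=\operatorname{diag}\Big(\frac{h_i(w_{\tau,i})}{h_i(z_{J,i})}\Big),\qquad|W_i|\le CL'\gamma^2(G^J_i)^2.
$$

The matrix $\Lambda$ is $\mathcal F$-measurable. By (6) and (A4),
$$|z_J-w_\tau|\le K\gamma B'R\sigma\sqrt d\le2KTB',$$
so $\|\Lambda-I\|_{\rm op}\le C\delta$. The fourth moment bound gives
$$\mathbb E[|W|^2\mid\mathcal F]\le C\gamma^2(L'T)^2d\le C\gamma^2\delta^2d.$$
Part 2 now follows from (A2).

For part 3, (A3) gives $\|\mathbb E[G^J(G^J)^\top\mid\mathcal F]\|_{\rm op}\le2K\sigma^2$. By Cauchy–Schwarz and $d\le\sigma^2$, replacing $D$ by $-\gamma G^J$ changes the conditional second moment by at most $C\gamma^2\sigma^2\delta$ in operator norm. Now apply (A3) and $\gamma^2\sigma^2=2\gamma T$.

For part 4, split each summand in (6) into its conditional mean and a martingale difference. The martingale part has norm $\|\cdot\|$ at most $C\gamma\sigma\sqrt{B'}$. By Cauchy–Schwarz and the row sums, the squared norm of the other part is at most

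$$
C\gamma^2B'\sum_k\mathbb P(J=k)\sum_{j<k}\beta^{t(k)-t(j)}\big(1+\|q_{t(j)}-\theta\|^2\big)\le C\gamma^2B'^2\mathcal E^2 .
$$

The last step uses $\mathbb P(J=k)\le\mathbb P(J=j)$ and the column sums. Finally, $B'\le\varepsilon^2\sigma^2$ and $M$ is $K$-Lipschitz. ∎

### A.2 The score of the smoothed law

Set $\lambda=\max\{\delta^{2/5},1/\Gamma\}$ and $a=\lambda T$. Then

$$
\varepsilon/\lambda^2\le\delta/\lambda^2\le\sqrt\lambda\le\kappa\le1. \tag{7}
$$

Let $Z$ be an independent standard Gaussian vector. Let $\nu$ be the density of $Y=u+aZ$. It is smooth and positive, and differentiating the Gaussian kernel gives

$$
\nabla\log\nu(Y)=-\mathbb E[Z\mid Y]/a. \tag{8}
$$

Define

$$
\Psi=T\log\nu+V,\qquad S=T\nabla\log\nu+e,\qquad s=\|S(Y)\|,\qquad\mu=\|e(Y)-e(\tilde u)\|.
$$

By (8), $s$ is finite. The density $\nu$ is at most $a^{-d}$, and Jensen's inequality bounds $\log\nu$ below by a quadratic. So $\Psi$ has at most quadratic growth. Since $|z_k|$ grows at most linearly in $k$, the expectations of $\Psi$ below converge absolutely.

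**Lemma A.2.** $s\le C(\mu+\kappa\mathcal E)$.

*Proof.* We bound $\mathcal D=\mathbb E[\Psi(Y+D)-\Psi(Y)]$ from both sides.

*Lower bound.* Shifting the index in the geometric sum gives

$$
\mathcal D=\frac{\mathbb E\Psi(Y)-\mathbb E\Psi(M(w_0)+aZ)}{\mathbb EJ}.
$$

By nonnegativity of relative entropy and (5),
$$\mathbb E\Psi(Y)\ge-T\log\int e^{-V/T}\ge-Cd.$$
By $\nu\le a^{-d}$, (5) and $\lambda\ge1/\Gamma$,
$$\mathbb E\Psi(M(w_0)+aZ)\le Td\log(1/a)+C\rho^2d\le C(\rho^2+\log\Gamma)\,d.$$
Since $\gamma\,\mathbb EJ\ge\Gamma$, we obtain

$$
\mathcal D\ge-C\gamma d\kappa^2. \tag{9}
$$

*Upper bound.* We have $\Psi(Y+D)-\Psi(Y)=\int_0^1\langle D,S(Y+vD)\rangle\,dv$. Condition on $(u,D)$ and absorb the shift $vD$ into the Gaussian density of $Z$. This gives

$$
\mathcal D=\mathbb E\Big[\langle S(Y),D\rangle\int_0^1\exp\Big(\frac{v\langle D,Z\rangle}a-\frac{v^2|D|^2}{2a^2}\Big)dv\Big].
$$

Write the inner integral as $1+\langle D,Z\rangle/(2a)+\phi$. This splits $\mathcal D$ into three terms.

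By part 2 of Lemma A.1, the first term is

$$
\mathbb E\langle S(Y),D\rangle=-\gamma\,\mathbb E\langle S(Y),He(Y)\rangle+O\big(\gamma ds(\mu+\delta\mathcal E)\big).
$$

By part 3 of Lemma A.1, the independence of $Z$, and (8), the second term is

$$
\frac1{2a}\mathbb E\big\langle S(Y),\mathbb E[DD^\top\mid\mathcal F]\,Z\big\rangle=-\gamma\,\mathbb E\langle S(Y),H\,T\nabla\log\nu(Y)\rangle+O\big(\gamma ds\,\delta\mathcal E/\lambda\big).
$$

For the third term, put $\chi=|D|^2/a^2$. By part 1 of Lemma A.1 and (7),
$$\chi\le C\varepsilon\sqrt d/(\sigma\lambda^2)\le C.$$
If $\zeta$ is Gaussian with mean zero and variance $x$, then $\mathbb E(e^{\zeta-x/2}-1-\zeta)^2=e^x-1-x$. Applying this with $x=v^2\chi$ and using Jensen's inequality in $v$, we get

$$\mathbb E\phi^2\le\mathbb E(e^\chi-1-\chi)\le C\varepsilon^2d/(\sigma^2\lambda^4).$$

Next apply Cauchy–Schwarz in each unit direction. The *operator norm* bound in part 3 of Lemma A.1 gives

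$$
\big|\mathbb E[D\phi\mid\mathcal F,Z]\big|^2\le C\gamma^2\sigma^2\,\mathbb E[\phi^2\mid\mathcal F,Z].
$$

This is the step that avoids a loss in the dimension. It shows that $\|\mathbb E[D\phi\mid\mathcal F,Z]\|\le C\gamma\varepsilon/\lambda^2$. So the third term is $O(\gamma ds\,\varepsilon/\lambda^2)$.

The two main terms add up to $-\gamma\,\mathbb E\langle S(Y),HS(Y)\rangle\le-\gamma ds^2/K$. With (7) and (9), this yields
$$s^2\le Cs(\mu+\kappa\mathcal E)+C\kappa^2,$$
and the lemma follows. ∎

### A.3 Smoothing changes few quantized weights

**Lemma A.3.** $\mu^2\le C\kappa^2(\mathcal E^2+s)$.

*Proof.* Let $A_i$ be the event that the closed interval between $Y_i$ and $\tilde u_i$ contains a threshold. The spacing of the thresholds gives

$$
|e_i(Y_i)-e_i(\tilde u_i)|\le K|Y_i-\tilde u_i|+\mathbf 1_{A_i}. \tag{10}
$$

Part 4 of Lemma A.1 gives $\|Y-\tilde u\|\le C\lambda\mathcal E$. In particular, $\|e(Y)\|\le C\mathcal E$.

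Let $r_i$ be the distance from $u_i$ to the nearest threshold. On $A_i$, either $|u_i-\tilde u_i|>a$ or $r_i\le a\max\{1,|Z_i|\}$. By Markov's inequality, the probability of the first alternative, averaged over $i$, is at most $C\varepsilon^2\mathcal E^2/\lambda^2\le C\lambda\mathcal E^2$.

Let $\nu_i$ be the density of $Y_i$. By the Gaussian tail bound, the second alternative has probability at most

$$
2\,\mathbb E\,e^{-r_i^2/(2a^2)}\le2\sqrt{2\pi}\,a\sum_{b}\nu_i(b),
$$

where $b$ runs over the thresholds of $e_i$. On each of the disjoint intervals $[b,b+1/K)$, compare $\nu_i(b)$ with the average of $\nu_i$. This gives

$$
\sum_b\nu_i(b)\le K+\int|\nu_i'|\le K+\mathbb E|\partial_i\log\nu(Y)|\le K+\frac{\mathbb E|S_i(Y)|+\mathbb E|e_i(Y_i)|}T .
$$

Since $a=\lambda T$, the second alternative has average probability at most $C\lambda(\mathcal E+s)$. Square (10), average over $i$, and use $\lambda\le\kappa^2$. ∎

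Lemmas A.2 and A.3 give $s\le C\kappa\mathcal E+C\kappa\sqrt s$. Absorbing the last term, we obtain

$$
s+\mu\le C\kappa\mathcal E. \tag{11}
$$

### A.4 Most weights use only two levels

Decompose the level of $Y_i$ as

$$
\theta_i+e_i(Y_i)=n_i+X_i+o_i,
$$

where $X_i\in\{0,1\}$ is chosen to minimize $|o_i|$. The integer $o_i$ is the overshoot beyond the two levels adjacent to $\theta_i$.

Number the thresholds of $e_i$ by consecutive integers, with threshold number $0$ at $0$. Let $\varphi_i$ equal $j$ at threshold number $j$, be linear between thresholds, and be constant beyond the extreme ones. Then, almost everywhere,

$$
0\le\varphi_i'\le K,\qquad|\varphi_i(Y_i)|\le1+|o_i|,\qquad\varphi_i(Y_i)\,e_i(Y_i)\ge o_i^2.
$$

Integration by parts gives $\mathbb E[\varphi_ie_i]=\mathbb E[\varphi_iS_i]+T\,\mathbb E\varphi_i'$, with all functions evaluated at $Y$. Therefore $\|o\|^2\le s(1+\|o\|)+KT$, and so
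$$\|o\|^2\le2KT+2s+s^2.$$

Together with (11), this gives $\mathcal E\le2+\|o\|+\mu\le C+C\kappa\mathcal E$. Choosing $c$ small enough, we get $\mathcal E\le C$. Hence

$$
s+\mu\le C\kappa,\qquad\|o\|^2\le C(\kappa+T). \tag{12}
$$

### A.5 Independence

Write $Y_{<i}=(Y_1,\dots,Y_{i-1})$. Both $\nu$ and $\partial_i\nu$ are integrable, so $\int\psi(y_{<i})\,\partial_i\nu(y)\,dy=0$ for every bounded measurable $\psi$. Therefore

$$
\bar e_i:=\mathbb E[e_i(Y_i)\mid Y_{<i}]=\mathbb E[S_i(Y)\mid Y_{<i}],\qquad\text{and so}\qquad\|\bar e\|\le s. \tag{13}
$$

*Proof of (a).* Let $\hat p_i=\mathbb P(X_i=1\mid Y_{<i})$. Since $X_i=p_i+e_i(Y_i)-o_i$ and $o_i$ is an integer,
$$\mathbb E|\hat p_i-p_i|\le\mathbb E|\bar e_i|+\mathbb E\,o_i^2.$$

Given the run and $Y$, draw $U_1,\dots,U_d$ independently. Take $U_i$ uniform on $[0,\hat p_i]$ if $X_i=1$, and uniform on $(\hat p_i,1]$ otherwise. Conditionally on $(Y_{<i},U_{<i})$, the variable $U_i$ is uniform on $[0,1]$. So the $U_i$ are independent and uniform, and we may set
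$$\mathrm{SR}(\theta)_i=n_i+\mathbf 1\{U_i\le p_i\}.$$

We compare four integer vectors in turn:

- $q_\tau$ and $\theta+e(Y)$ differ in an expected fraction at most $\mu^2$ of the coordinates.
- $\theta+e(Y)$ and $n+X$ differ in an expected fraction at most $\|o\|^2$.
- $n+X$ and $\mathrm{SR}(\theta)$ differ in an expected fraction at most $s+\|o\|^2$.

Now (12) proves (a).

*Proof of (b).* The coordinates of $e(Y)-\bar e$ are martingale differences in $i$, so they are orthogonal in $L^2$. By (12) and (13), this vector is within $C\kappa$ of both $q_\tau-\theta$ and $e(Y)$ in the norm $\|\cdot\|$. All three have norm at most $C$. Therefore

$$
2\,\mathbb E\,\ell(q_\tau)=\sum_iH_{ii}\,\mathbb E\,e_i(Y_i)^2+O(\kappa d).
$$

For an integer $j$, we have the identity

$$
(j-p)^2=p(1-p)+(1-2p)(j-p)+j(j-1). \tag{14}
$$

Apply it with $j=X_i+o_i$ and $p=p_i$, so that $j-p=e_i(Y_i)$. By (13), the middle terms contribute $O(\kappa d)$. The last term lies in $[0,2o_i^2]$. Both inequalities in (b) now follow from (12). ∎

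## B Models That Satisfy the Assumptions

In this appendix, $\varepsilon_0=\sqrt d/\sigma\le1$ and $\mathsf e=q-\theta$. The assumptions are verified with $K$ replaced by a constant that depends only on $K$.

**Proof of Corollary 5.2.** Here $\varepsilon_0=\Delta\sqrt d\to0$. Call $q$ *near* if $|\mathsf e|\le\sqrt{d/\varepsilon_0}$, that is, if $|\Delta q-v^\star|\le\sqrt{\varepsilon_0}$. At near points, regularity bounds the errors in (A2) and (A3) by $K\sqrt{\varepsilon_0}\,|\mathsf e|$ and $K\sqrt{\varepsilon_0}\,\sigma^2$. It also gives the bounds on $G$ in (A4).

At all other points, replace $G(q)$ by $H\mathsf e+\sigma H^{1/2}\zeta$, where $\zeta$ is a vector of independent random signs. The diameter bound gives $|\mathsf e|\le K\sigma$. So this gradient satisfies the bounds in (A4) with $R=C$. Its error in (A2) is zero, and its error in (A3) is
$$|H\mathsf e|^2\le C\sigma^2\min\{1,\varepsilon_0|\mathsf e|/\sqrt d\}.$$

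The modified problem thus satisfies (A2)–(A4) with $\varepsilon=C\sqrt{\varepsilon_0}+\Delta\sqrt{B'}\to0$. Theorem 5.1 with $\rho=1$ gives the claimed bound for it. (If $\kappa>c$, the bound is trivial after enlarging $C$.)

The two runs can be coupled to agree until a point that is not near is reached. It remains to show that the modified run is unlikely to reach one by time $\tau$.

By (6), $w_{t+1}=\beta w_t+(1-\beta)z_{B(t+1)}$. So $w_t$ is a convex combination of $z_0,\dots,z_{Bt}$. Also $|q_t-\theta|\le|w_t-\theta|+\sqrt d$. Let $F_k=\mathbb E\max_{j\le k}|z_j-\theta|^2/d$. Doob's inequality and Cauchy–Schwarz give

$$
F_k\le CT\gamma k+C\gamma^2k\sum_{j<k}(1+F_j).
$$

By Gronwall's inequality, $F_k\le C_A$ whenever $\gamma k\le A$, where $C_A$ depends only on $A$ and $K$. The probability of reaching a point that is not near by time $\tau$ is therefore at most
$$C(1+C_A)\varepsilon_0+\mathbb P(\tau>A/\eta)\le C(1+C_A)\varepsilon_0+\Gamma/A.$$
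Let $\varepsilon_0\to0$ and then $A\to\infty$. ∎

**Least squares in any dimension.** Let $H$ and $\theta$ be as in (A2). Suppose that $|x|\le K\sqrt d$ and $\mathbb E\langle v,x\rangle^8\le K|v|^8$ for all $v$. Suppose that $\xi$ is symmetric with $\mathbb E\xi^4\le K$, that $|\mathsf e|\le K\sigma$ on the grid, and that $B'\le d$. Clip the residual $\mathsf r=\langle x,q\rangle-y$ at $\pm A\sigma$, where $A=\varepsilon_0^{-1/4}$. We claim that (A2)–(A4) hold with $\varepsilon=C\sqrt{\varepsilon_0}$ whenever this is at most one.

Given $\langle x,\mathsf e\rangle=t$, the mean amount removed by clipping is an odd function of $t$. Its derivative is almost everywhere
$$\mathbb P(|t-\sigma\xi|>A\sigma)\le(1+t^2/\sigma^2)/A^2.$$
By Hölder's inequality, the error in (A2) is at most $C|\mathsf e|/A^2$.

Without clipping, the error in (A3) is at most $C|\mathsf e|^2\le C\sigma^2\min\{1,\varepsilon_0|\mathsf e|/\sqrt d\}$. In a unit direction $v$, clipping adds at most $\mathbb E\langle v,x\rangle^2\mathsf r^4/(A\sigma)^2\le C\sigma^2/A^2$. Finally, $\mathbb E\,x_i^4\mathsf r^4\le C\sigma^4$, and (A4) holds with $R=KA$.

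## C Proof of Theorem 5.3

We use $M$, $e$ and $V$ from Appendix A. Constants $c_1,C_1$ may depend on the fixed problem, but not on $\eta$ or $\Gamma$.

**The linear program.** Put $u_0=M(w_0)$. The function $V$ is convex, Lipschitz and coercive. Let $u^\star$ minimize it on $\mathcal A=u_0+\operatorname{range}H$. By optimality, there is $\theta^\star$ with

$$\theta^\star-\theta\in\partial V(u^\star),\qquad H\theta^\star=H\theta.$$

Let $\mathcal I$ be the set of $i$ for which $u_i^\star$ is a threshold. For $i\notin\mathcal I$, the number $\theta_i^\star$ is the level at $u_i^\star$. For $i\in\mathcal I$, it lies between the two adjacent levels.

For each linearly dependent set of rows of $H$, fix a nonzero vector $\alpha\in\ker H$ supported on that set. If $\mathcal I$ is such a set, then $\langle\alpha,u_0\rangle=\langle\alpha,u^\star\rangle$ takes one of finitely many values. This confines $w_0$ to a null set. Similarly, if $\theta^\star$ has fewer than $r$ non-integer coordinates, then $H\theta$ lies in one of finitely many affine spaces of dimension less than $r$. This confines $\theta$ to a null set.

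Outside these null sets, $\mathcal I$ is exactly the set of non-integer coordinates, and it indexes $r$ independent rows. Since $H\succeq0$, the matrix $H_{\mathcal I\mathcal I}$ is invertible.

By the definition of $\Phi_i$, every $v_i$ in the representable range satisfies
$$\Phi_i(v_i)-\Phi_i(\theta_i^\star)\ge(u_i^\star-u_{0,i})(v_i-\theta_i^\star).$$
The inequality is strict if $i\notin\mathcal I$ and $v_i\ne\theta_i^\star$. For feasible $v$, the right sides sum to zero. So $\theta^\star$ solves (2). Any other solution agrees with it outside $\mathcal I$, and hence everywhere, because $H_{\mathcal I\mathcal I}$ is invertible.

**Freezing.** For $u\in\mathcal A$, the vector $u-u^\star$ is orthogonal to $\theta-\theta^\star$. Hence

$$
V(u)-V(u^\star)=\sum_i\int_{u_i^\star}^{u_i}\big(e_i(v)+\theta_i-\theta_i^\star\big)dv\ \ge\ c_1|u-u^\star|.
$$

Indeed, every term is nonnegative, and those with $i\in\mathcal I$ are at least a constant times $|u_i-u_i^\star|$. A vector in $\operatorname{range}H$ is determined by its coordinates in $\mathcal I$.

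Let $u_t=M(w_t)$. Then $u_{t+1}=u_t-\eta He(u_t)+\zeta_t$, where $\zeta_t$ is a martingale difference of size $O(\eta)$ plus a term of size $O(\eta^2)$. For fixed $A$, Doob's inequality shows that

$$\Omega=\eta+\max_{t\le A/\eta}\Big|\sum_{j<t}\zeta_j\Big|\to0\quad\text{in probability as }\eta\to0.$$

The point $v_t=u_t-\sum_{j<t}\zeta_j$ lies in $\mathcal A$. Let $\varrho_t^2=(v_t-u^\star)^\top H^+(v_t-u^\star)$, where $H^+$ is the pseudoinverse. Since $e(u_t)\in\partial V(u_t)$ and $V$ is Lipschitz,

$$
\varrho_{t+1}^2=\varrho_t^2-2\eta\langle e(u_t),v_t-u^\star\rangle+O(\eta^2)\le\varrho_t^2-2\eta\,(c_1\varrho_t-C_1\Omega)\qquad(t\le A/\eta).
$$

So $\varrho_t$ falls by at least $c_1\eta/2$ per step while it exceeds $2C_1\Omega/c_1$. It never changes by more than $O(\eta)$ in one step. Hence there is $A_0$, independent of $A$ and $\eta$, such that $|u_t-u^\star|=O(\Omega)$ for $t_0\le t\le A/\eta$, where $t_0=\lceil A_0/\eta\rceil$. With probability tending to one, $q_{t,i}=\theta_i^\star$ throughout this interval for all $i\notin\mathcal I$.

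The time $\tau$ misses the interval with probability at most $A_0/\Gamma+\Gamma/A+o(1)$. Let $\eta\to0$, then $A\to\infty$, then $\Gamma\to\infty$. This proves (a).

**The remaining weights.** We have $\langle x,\theta-\theta^\star\rangle=0$ almost surely. So while the other weights are frozen, those in $\mathcal I$ follow the $r$-weight problem exactly. Start that problem from $w_{t_0,\mathcal I}$, with the same samples. With probability tending to one, this start is within $\sqrt r$ of $\theta^\star_{\mathcal I}$. Given $\tau\ge t_0$, the time $\tau-t_0$ is again geometric with mean $N$.

Apply Theorem 5.1 conditionally on $w_{t_0}$. In the stated limit, $T\to0$ and $\kappa\to\varepsilon^{1/5}$. The exceptional events contribute nothing in the limit, because the grid is finite. This proves (b). ∎

## D Proof of Theorem 5.4

Fix a coordinate $i$ and drop its index from $w,h,\theta,p$. Put $b=n_i+\frac12$ and $\mathsf e(w)=Q(w)-\theta$. Since $H$ is diagonal, the conditional mean of $G_i$ is $H_{ii}\mathsf e(w)$. Its second moment is $\sigma^2H_{ii}+O(1)$, and $|G_i|=O(\sigma)$ as $\sigma\to\infty$.

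**Part (a).** Let $\psi$ have bounded first three derivatives. Taylor's theorem and the geometric law of $\tau$ give

$$
H_{ii}\,\mathbb E\big[(Th^2\psi''-h\mathsf e\psi')(w_\tau)\big]=\frac{\mathbb E\psi(w_\tau)-\psi(w_0)}\Gamma+O(1/\sigma). \tag{15}
$$

First we show tightness. Take a smooth convex $\chi\ge0$ that vanishes on $[-1,1]$ and has $|\chi'|=1$ outside $[-2,2]$. Put $\psi(w)=A\chi(w/A)$. For large $A$, we have $\psi(w_0)=0$ and $h\mathsf e\psi'\ge0$. For $|w|\ge2A$, this product is at least a positive constant independent of $A$. So (15) gives
$$\limsup\mathbb P(|w_\tau|\ge2A)=O(1/A).$$

Along a subsequence, the law of $w_\tau$ therefore converges to a probability measure $\nu$. Along a further subsequence, its product with $\mathsf e$ converges to $\tilde{\mathsf e}\nu$, where $\tilde{\mathsf e}$ is bounded and equals $\mathsf e$ away from the boundary points. Applying (15) to compactly supported $\psi$ shows that

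$$
(Th^2\nu)'+h\tilde{\mathsf e}\nu=\text{constant}
$$

in the sense of distributions.

Thus $h^2\nu$ is a function of locally bounded variation. In particular, $\nu$ has no atoms, so $\tilde{\mathsf e}\nu=\mathsf e\nu$. The constant is zero, because $h^2\nu$ and $h\mathsf e\nu$ are both integrable. The resulting linear equation has (3) as its only probability solution. Every subsequential limit is therefore $\pi_i$. Since $\pi_i$ has no atoms, $Q(w_\tau)$ also converges in law.

**Part (b).** Let $h$ have period one, with $\int_0^1dw/h=1$. In the variable $u=M_i(w)$, the thresholds lie at integers, and (3) becomes a density proportional to

$$
\mathsf m(u)\,e^{-V_i(u)/T},\qquad \mathsf m=\frac1{h\circ M_i^{-1}},\qquad V_i(u)=\int_0^ue_i(v)\,dv .
$$

The convex function $V_i$ does not depend on $h$. It equals $(1-p)u$ on $[0,1]$ and $p|u|$ on $[-1,0]$.

For the tanh estimator, put $x=\operatorname{dist}(w,\mathbb Z+\frac12)$. Integrating $\cosh^2$ gives

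$$
2\operatorname{dist}(u,\mathbb Z)=\frac{\sinh2kx+2kx}{\sinh k+k},\qquad\mathsf m(u)\ \propto\ \frac{\cosh2kx+1}{\cosh k+1}.
$$

Both fractions equal $e^{2kx-k}+O(ke^{-k})$, uniformly in $x\in[0,\frac12]$. So as $k\to\infty$, the density converges in $L^1$ to the one proportional to

$$
\operatorname{dist}(u,\mathbb Z)^{j-1}e^{-V_i(u)/T}, \tag{16}
$$

with $j=2$.

For general $j$, take $\mathsf m$ proportional to $\varsigma+\operatorname{dist}(u,\mathbb Z)^{j-1}$ with $\varsigma>0$, normalized by $\int_0^1du/\mathsf m=1$. Define $h$ by $h\big(b+\int_0^udv/\mathsf m(v)\big)=1/\mathsf m(u)$. This estimator is positive, Lipschitz and periodic, and $\int_0^1dw/h=1$. Letting $\varsigma\to0$ gives (16).

Now substitute $u=Tv$ in (16) and let $T\to0$. By dominated convergence, the mass concentrates at $0$. The masses to its right and left are asymptotic to $(j-1)!\,T^j/(1-p)^j$ and $(j-1)!\,T^j/p^j$. Normalizing gives (4).

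**Part (c).** We have $(w-b)\mathsf e(w)\ge0$, and the gradients are bounded. So
$$\mathbb E(w_{t+1}-b)^2\le\mathbb E(w_t-b)^2+O(\eta_t^2).$$
Since the $\eta_t$ are bounded with infinite sum, it follows that $|\mathbb Ew_n|=o(\sum_{t<n}\eta_t)$. On the other hand,

$$
H_{ii}\sum_{t<n}\eta_t\,\mathbb E\,\mathsf e(w_t)=w_0-\mathbb Ew_n .
$$

So the weighted average of $\mathbb E\,\mathsf e(w_t)$ tends to zero. By (14), $\mathsf e^2\ge p(1-p)+(1-2p)\mathsf e$. Take weighted averages, multiply by $H_{ii}/2$, and sum over $i$. ∎
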